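\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Six Derivatives Are Necessary and, in High Dimension, Sufficient
to Refute Gaussian Complete Monotonicity under Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian completely monotone conjecture is equivalent to a family of moment
inequalities among the entropy derivatives along the heat flow. These include
the alternation of signs and the log-convexity of each signed derivative. We
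show that the least order at which a log-concave density, in some dimension,
violates one of them is exactly six. Two sum-of-squares identities prove every
inequality of order at most five for log-concave densities in all dimensions.
In every sufficiently large dimension, we construct a smooth, strictly
log-concave density whose fourth entropy derivative is not log-convex. We also
give log-concave violations of order eight in each dimension $d\ge2$ and of
order nine on the line. Without log-concavity, the least order on the line is
four. The violated inequalities combine several derivatives; the first order
at which a single derivative can have the wrong sign under log-concavity is not
determined here.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Write $P_t=e^{t\Delta/2}$ for the heat semigroup on $\R^d$, and associate with
a probability density $f$ its entropy and Fisher information profiles
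\[
 \cH_f(t)=\int_{\R^d}P_tf\,\log P_tf\dd x,
 \qquad
 I_f(t)=\int_{\R^d}|\nabla\log P_tf|^2P_tf\dd x=-2\cH_f'(t).
\]
Cheng and Geng \cite{ChengGeng} conjectured that $(-1)^k\cH_f^{(k)}(t)\ge0$ for
all $k\ge1$ and $t>0$. This is the Gaussian completely monotone conjecture
(GCMC). By Bernstein's theorem \cite{Widder}, it holds for $f$ exactly when
$I_f$ is the Laplace transform of a positive measure on $[0,\infty)$.

Call a real polynomial $p$ a \emph{test} if $p(0)=0$ and $p\ge0$ on
$[0,\infty)$, and call its degree the \emph{order} of the test. The GCMC for $f$
is then equivalent to
\begin{equation}
 p(-\partial_t)\cH_f(t)\ge0
 \label{eq:test}
\end{equation}
for all tests $p$ and all $t>0$. The tests $p(L)=L^k$ give the signs, and the
tests $L^k(L-r)^2$, $r\in\R$, give log-convexity of $(-1)^k\cH_f^{(k)}$. By the
bipolar theorem, all tests of order at most $m$ hold at time $t$ if and only if
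$\bigl((-1)^k\cH_f^{(k)}(t)\bigr)_{1\le k\le m}$ lies in the closed convex cone
generated by the vectors $(1,L,\dots,L^{m-1})$, $L\ge0$. Up to closure, these
tests therefore express everything that complete monotonicity says about the
first $m$ derivatives at one time.

The GCMC is known to fail for log-concave densities
\cite{GuSellke,ZouLogConcave}. We determine how many derivatives are needed to
see such a failure.

The example comes first. Fix an even real function $\psi\in C_c^\infty(\R)$
with $\int\psi^2=1$ and $\int(\psi')^2=1/16$; any nonzero even bump has these
properties after a dilation and a normalization. Fix also a smooth
nonincreasing function $\chi$ that equals $1$ on $(-\infty,11/10]$ and $0$ on
$[6/5,\infty)$. For $x\in\R^d$, put
\begin{equation}
 \begin{gathered}
 h(y)=(2\pi)^{1/4}e^{y^2/4}\psi(y),\qquad
 w(z)=\sqrt2\,h(z/d)\sin z,\qquad
 Z(x)=\frac1{\sqrt d}\sum_{i=1}^dw(x_i),\\
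 W(x)=\chi\bigl(|\nabla Z(x)|^2\bigr)
 \int_0^{Z(x)^2}\chi\bigl(d^{-1/4}r\bigr)\dd r
 -\frac1d\sum_{i=1}^dw(x_i)^2 .
 \end{gathered}
 \label{eq:W}
\end{equation}
Let $\gamma_\kappa$ be the centered Gaussian density with covariance
$\kappa^{-1}\Id$, and define
\begin{equation}
 f_d=\gamma_\kappa\Bigl(1+\frac{2\kappa}5(W-c_d)\Bigr),
 \qquad \kappa=d^{-2},\qquad c_d=\int_{\R^d}W\gamma_\kappa\dd x.
 \label{eq:candidate}
\end{equation}

\begin{theorem}
\label{thm:main}
For all sufficiently large $d$, the function $f_d$ is a smooth, positive,
Gaussian-decaying, strictly log-concave probability density on $\R^d$. For the
test $p(L)=L^4(L-2)^2$,
\begin{equation}
 p(-\partial_t)\cH_{f_d}(0)
 =\bigl(\cH_{f_d}^{(6)}+4\cH_{f_d}^{(5)}+4\cH_{f_d}^{(4)}\bigr)(0)
 =-\frac{64}{125}\,d^{-6}+o(d^{-6})
 \qquad(d\to\infty).
 \label{eq:main}
\end{equation}
Hence, for each sufficiently large $d$, there is $t_d>0$ such that
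\eqref{eq:test} fails for this test on $[0,t_d)$, and
\begin{equation}
 \cH_{f_d}^{(4)}(t)\,\cH_{f_d}^{(6)}(t)<\cH_{f_d}^{(5)}(t)^2,
 \qquad 0\le t<t_d.
 \label{eq:not-log-convex}
\end{equation}
\end{theorem}

No log-concave example of lower order exists.

\begin{theorem}
\label{thm:five}
Let $f$ be a log-concave probability density on $\R^d$, $d\ge1$. Then
\eqref{eq:test} holds for every $t>0$ and every test of order at most five.
\end{theorem}

In particular, log-concavity forces $I_f$, $-I_f'$, and $I_f''$ to be log-convex
in every dimension, and the corresponding statement for $-I_f'''$ is false.
Theorem~\ref{thm:low} in the last section adds examples in prescribed
dimensions. Among smooth, positive, Gaussian-decaying densities, the least
order of a violated test is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & any $d\ge2$ & $d$ sufficiently large\\ \hline
 log-concave & between $6$ and $9$ & between $6$ and $8$ & $6$\\
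 unrestricted & $4$ & $3$ \cite{ZouHexagonal} & $3$ \cite{ZouHexagonal}
\end{tabular}
\end{center}

Most earlier positive results concern the signs. Cheng and Geng verified them
on the line up to order four \cite{ChengGeng}. Under log-concavity they hold up
to order five, as shown by Zhang, Anantharam, and Geng on the line \cite{ZAG}
and by Wang in all dimensions \cite{Wang}. Guo, Yuan, and Gao report a numerical
semidefinite certificate for the sixth sign for log-concave densities on the
line \cite{GuoYuanGao}. Beyond the signs, the tests that have been studied are,
to our knowledge, those of order three, which amount to log-convexity of $I_f$.
For log-concave densities this property follows from Toscani's concavity of
$1/I_f$ \cite{Toscani}. Without log-concavity, Ledoux, Nair, and Wang proved it
on the line \cite{LNW}, and Zou, Fan, Gao, and Wang refuted it for $d\ge2$ with
a hexagonal perturbation \cite{ZouHexagonal}. Theorem~\ref{thm:five} contains
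both Wang's theorem and the log-convexity of $I_f$ under log-concavity.

Gu and Sellke \cite{GuSellke} found a measure on the line with a wrong sign at
order five, and deduced that some log-concave density has a wrong sign at an
unspecified order. Zou, Fan, Gao, and Wang \cite{ZouLogConcave} then produced,
for each sufficiently large $m$, an explicit log-concave density with a wrong
sign at order $m$. They modulate a wide Gaussian by two resonant frequencies,
and they reach higher dimensions by tensorization. Their paper is the starting
point of this one. We take from it the expansion of the entropy by decay rates
and the use of a Gaussian window to restore log-concavity. Neither paper names
an order of failure in the log-concave class.

Our results locate the first violated test. They do not locate the first wrong
sign, and we do not compute the dimension from which Theorem~\ref{thm:main}
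applies.

\smallskip
\noindent\textbf{\textit{Proof strategy.}}\
For Theorem~\ref{thm:five}, we express $I_f$ and its first four derivatives
through the spatial derivatives of $-\log P_tf$. The two Hankel forms built from
these quantities turn out to be sums of squares, some weighted by the Hessian.

For Theorem~\ref{thm:main}, consider a small modulation of $\gamma_\kappa$ by an
approximate eigenfunction of $-\Delta$ with eigenvalue $\lambda$ and positive
third moment. It adds to the entropy a positive quadratic term with decay rate
$\lambda$ and a negative cubic term with rate $3\lambda/2$. A test with a double
zero at $\lambda$ cancels the quadratic term, apart from a residue of relative
size $\kappa$ caused by the window. To keep the density log-concave we take an
amplitude of size $\kappa$, so the residue and the cubic term both have size
$\kappa^3$ and their constants decide the sign. High dimension makes the cubic
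constant large. The function $W$ is close in law to a centered $\chi^2$
variable with one degree of freedom, whose third moment is $8$, while its
Hessian is at most $12/5+o(1)$. The slowly varying profile $\psi$ keeps the
residue small enough for the cubic term to prevail.

\section{The Sum-of-Squares Calculation}
\label{sec:sos}

The following lemma justifies our integrations by parts and differentiations
under the integral sign. Case (b) covers all our examples and shows that their
entropy profiles are smooth up to $t=0$.

\begin{lemma}[Regularity]
\label{lem:regularity}
Let $f$ be a probability density on $\R^d$. Suppose that either
\begin{enumerate}
\item[(a)] $f$ is log-concave and $t$ ranges over a compact subset of
$(0,\infty)$, or
\item[(b)] $f$ is smooth, positive, and Gaussian-decaying, each derivative of
$\log f$ of order at least two is bounded, and $t\in[0,1]$.
\end{enumerate}
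Then, uniformly in $t$, the density $P_tf$ decays exponentially, and
$\log P_tf$ and each of its derivatives in $(t,x)$ grow at most polynomially
in $x$.
\end{lemma}

\begin{proof}
In both cases $f$ decays exponentially, hence so does $P_tf$, and
$P_tf(x)\ge ce^{-C|x|^2}$. Let $k_t$ be the heat kernel. Differentiating $k_t$
in case (a) and $f$ in case (b), we get, for each multi-index $\nu$,
\[
 |\partial^\nu P_tf(x)|
 \le C_\nu\int(1+|x|+|y|)^{|\nu|}k_t(x-y)f(y)\dd y .
\]
The region $|y|\le\rho(1+|x|)$ contributes at most a polynomial times
$P_tf(x)$. If $\rho$ is a large enough constant, the remaining region
contributes $O(P_tf(x))$, by the lower bound above and the Gaussian decay of
$k_t$ in case (a) or of $f$ in case (b). Thus $\partial^\nu P_tf/P_tf$ grows
polynomially. The heat equation handles time derivatives.
\end{proof}

In the rest of this section $f$ is log-concave and $t>0$. Write $P_tf=e^{-V}$
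and $\avg F=\int Fe^{-V}\dd x$, and introduce the symmetric tensors
\[
 M=\nabla^2V,\qquad T=\nabla^3V,\qquad Q=\nabla^4V,\qquad
 S_{ijk}=M_{il}T_{ljk}+M_{jl}T_{ilk}+M_{kl}T_{ijl}.
\]
Repeated indices are summed, a dot denotes full contraction, and $|\cdot|$ is
the associated norm. Pr\'ekopa's theorem \cite{Prekopa} gives $M\succeq0$. We
use the scalars $\mu_k=\avg{\tr M^k}$, $n_k=\avg{|\nabla^kV|^2}$, and
\begin{gather*}
 J_0=\avg{M_{ij}T_{ikl}T_{jkl}},\qquad
 J_1=\avg{M_{ij}Q_{ikln}Q_{jkln}},\qquad
 J_2=\avg{Q_{ijkl}T_{ijn}T_{kln}},\\
 J_3=\avg{(M^2)_{ij}T_{ikl}T_{jkl}},\qquad
 J_4=\avg{M_{ij}M_{kl}T_{ikn}T_{jln}}.
\end{gather*}
Diagonalizing $M$ at each point shows that all of these, except possibly $J_2$,
are nonnegative. The definition of $S$ gives
\begin{equation}
 \avg{T\cdot S}=3J_0,\qquad
 \avg{Q\cdot\nabla S}=3J_1+3J_2,\qquad
 \avg{|S|^2}=3\avg{M_{ij}T_{ikl}S_{jkl}}=3J_3+6J_4.
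 \label{eq:S}
\end{equation}

The next computation is an instance of the calculus of iterated gradients
\cite{Ledoux}; see also \cite{MPS}. We include it to fix the coefficients.

\begin{lemma}[Derivatives of the Fisher information]
\label{lem:derivatives}
The quantities $s_k=(-1)^kI_f^{(k)}(t)$ satisfy
\begin{equation}
 \begin{gathered}
 s_0=\mu_1,\qquad s_1=\mu_2,\qquad s_2=n_3+2\mu_3,\qquad
 s_3=n_4+12J_0+6\mu_4,\\
 s_4=n_5+20J_1+30J_2+60J_3+60J_4+24\mu_5.
 \end{gathered}
 \label{eq:sk}
\end{equation}
\end{lemma}

\begin{proof}
Let $D=-\partial_t+\frac12\Delta-\nabla V\cdot\nabla$, acting entrywise on
tensors. The heat equation and $\avg{\Delta F}=\avg{\nabla V\cdot\nabla F}$ give
$-\frac{\mathrm d}{\mathrm dt}\avg F=\avg{DF}$. Also,
\[
 D(FG)=F\,DG+G\,DF+\nabla F\cdot\nabla G,
 \qquad
 D\partial_kF=\partial_kDF+M_{kl}\partial_lF.
\]
Since $\partial_tV=\frac12\Delta V-\frac12|\nabla V|^2$, we have $D\nabla V=0$.
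The commutation rule now yields, in turn,
\[
 DM=M^2,\qquad DT=S,\qquad DQ_{ijkl}=\partial_lS_{ijk}+M_{ln}Q_{ijkn}.
\]
On a product, $D$ acts on each factor and adds one gradient pairing for each
unordered pair of factors. With \eqref{eq:S}, this gives
\begin{gather*}
 -\mu_1'=\mu_2,\qquad -\mu_2'=2\mu_3+n_3,\qquad
 -\mu_3'=3\mu_4+3J_0,\qquad -\mu_4'=4\mu_5+4J_3+2J_4,\\
 -n_3'=n_4+6J_0,\qquad -n_4'=n_5+8J_1+6J_2,\qquad
 -J_0'=J_1+2J_2+3J_3+4J_4.
\end{gather*}
Start from $s_0=\avg{|\nabla V|^2}=\avg{\Delta V}=\mu_1$ and differentiate four
times.
\end{proof}

Let $A=-\Delta+\nabla V\cdot\nabla$, again acting entrywise, and set
\[
 N=AM+2M^2,\qquad K=AT+2S.
\]
Up to the factor $-2$, these are the derivatives of $M$ and $T$ along the
velocity field $\frac12\nabla V$ of the heat flow. Such convective derivatives
are the main tool of \cite{Wang}.

\begin{lemma}[Hankel forms as sums of squares]
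\label{lem:sos}
For all $a,b,c\in\R$,
\begin{equation}
 b^2s_1+2bc\,s_2+c^2s_3=\avg{|bM+cN|^2}+c^2(3J_0+2\mu_4)
 \label{eq:sos-four}
\end{equation}
and
\begin{equation}
 \begin{aligned}
 &a^2s_0+2ab\,s_1+(b^2+2ac)s_2+2bc\,s_3+c^2s_4\\
 &\qquad=\avg{\tr\bigl[M(a\,\Id+bM+cN)^2\bigr]}
 +\avg{\tr\bigl[M(bM+2cN)^2\bigr]}\\
 &\qquad\quad+\avg{|bT+cK|^2}
 +c^2\bigl(\avg{\tr MN^2}+J_1+6J_4\bigr).
 \end{aligned}
 \label{eq:sos-five}
\end{equation}
\end{lemma}

\begin{proof}
We have $\avg{F\,AG}=\avg{\nabla F\cdot\nabla G}$ and
$\partial_kAF=A\partial_kF+M_{kl}\partial_lF$. The first identity and
\eqref{eq:S} give
\begin{gather*}
 \avg{M\cdot AM}=n_3,\qquad \avg{M^2\cdot AM}=2J_0,\qquad
 \avg{M^3\cdot AM}=2J_3+J_4,\\
 \avg{T\cdot AT}=n_4,\qquad \avg{S\cdot AT}=3J_1+3J_2.
\end{gather*}
For scalar functions $E,F,G$, with subscripts denoting partial derivatives,
the two identities together give
\begin{align*}
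 \avg{E\,(AF)(AG)}
 &=\avg{E_kF_k\,AG+EF_k\,AG_k+EM_{kl}F_kG_l}\\
 &=\avg{E_{kl}F_kG_l+F_{kl}E_kG_l+G_{kl}F_kE_l
 +EF_{kl}G_{kl}+EM_{kl}F_kG_l}.
\end{align*}
Take $E=1$ and let $F=G$ run over the entries of $M$ or of $T$. Then take
$(E,F,G)=(M_{ij},M_{jn},M_{ni})$ and sum over $i,j,n$. The results are
\[
 \avg{|AM|^2}=n_4+J_0,\qquad \avg{|AT|^2}=n_5+J_1,\qquad
 \avg{\tr M(AM)^2}=J_1+3J_2+J_4.
\]
Expanding $N$ and $K$, we obtain
\begin{align*}
 \avg{\tr MN}&=n_3+2\mu_3,&
 \avg{|N|^2}&=n_4+9J_0+4\mu_4,\\
 \avg{\tr M^2N}&=2J_0+2\mu_4,&
 \avg{\tr MN^2}&=J_1+3J_2+8J_3+5J_4+4\mu_5,\\
 \avg{T\cdot K}&=n_4+6J_0,&
 \avg{|K|^2}&=n_5+13J_1+12J_2+12J_3+24J_4.
\end{align*}
The first row and \eqref{eq:sk} prove \eqref{eq:sos-four}. On the right of
\eqref{eq:sos-five}, the coefficients of $a^2$ and $2ab$ are $\mu_1$ and
$\mu_2$, and those of $b^2$ and $2ac$ both equal $n_3+2\mu_3$. The coefficients
of $2bc$ and $c^2$ are
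\[
 3\avg{\tr M^2N}+\avg{T\cdot K}=s_3,
 \qquad
 6\avg{\tr MN^2}+\avg{|K|^2}+J_1+6J_4=s_4.
\]
This proves \eqref{eq:sos-five}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Write the test as $p(L)=Lq(L)$, so that
$2p(-\partial_t)\cH_f=q(-\partial_t)I_f$. A polynomial that is nonnegative on
$[0,\infty)$ has the form $\sigma_0+L\sigma_1$, where $\sigma_0$ and $\sigma_1$
are sums of squares \cite[Part~VI]{PolyaSzego}. Leading coefficients cannot
cancel and $\deg q\le4$, so $q$ is a sum of polynomials $L(b+cL)^2$ and
$(a+bL+cL^2)^2$. Their contributions to $q(-\partial_t)I_f$ are the left sides
of \eqref{eq:sos-four} and \eqref{eq:sos-five}. Every term on the right sides is
nonnegative, because $M\succeq0$ and $N$ is symmetric.
\end{proof}

\section{Gaussian Modulation and Proof of the Main Theorem}
\label{sec:gaussian}

In this section, averages $\avg{\cdot}$ and norms $\|\cdot\|_r$ refer to
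$\gamma_\kappa$, and $A=-\Delta+\kappa x\cdot\nabla$. The first lemma allows the
dimension to vary with $\kappa$.

\begin{lemma}[Modulation by an approximate eigenfunction]
\label{lem:one-level}
Fix $\alpha,\lambda>0$ and a polynomial $p$ of degree $m$ divisible by
$L^4(L-\lambda)^2$. Consider a sequence of triples $(d,\kappa,U)$ with
$d\kappa\to0$, where each $U\colon\R^d\to\R$ is smooth and bounded together
with all its derivatives. Assume that $\avg U=0$, that
$\kappa\|U\|_\infty\to0$, and that
\begin{equation}
 \|(A-\lambda)^kU\|_m=O(\kappa^{k/2}),\qquad 0\le k\le m.
 \label{eq:approximate}
\end{equation}
Then $f=\gamma_\kappa(1+\alpha\kappa U)$ satisfies
\begin{equation}
 \frac{p(-\partial_t)\cH_f(0)}{\kappa^3}
 =\frac{\alpha^2}4\,p''(\lambda)
 \Bigl(\lambda\avg{U^2}+\frac{\|(A-\lambda)U\|_2^2}{\kappa}\Bigr)
 -\frac{\alpha^3}6\,p\Bigl(\frac{3\lambda}2\Bigr)\avg{U^3}+o(1).
 \label{eq:one-level}
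\end{equation}
\end{lemma}

\begin{proof}
Put $u=\alpha\kappa U$; we may assume $|u|\le1/2$. Implied constants in this
proof do not depend on $d$.

\textbf{\textit{Entropy decomposition.}}
Let $s=\kappa^{-1}\log(1+\kappa t)$ and $u_s=e^{-sA/2}u$. By Mehler's formula,
dividing a random vector of density $P_tf$ by $\sqrt{1+\kappa t}$ produces the
density $\gamma_\kappa(1+u_s)$. The function $\kappa|x|^2-d$ is an eigenfunction
of $A$ with eigenvalue $2\kappa$. Therefore
\begin{equation}
 \cH_f(t)=\text{const}-\frac d2\log(1+\kappa t)
 -\frac{v}{2(1+\kappa t)}+\cE(s),
 \label{eq:decomposition}
\end{equation}
where $v=\avg{u\,(\kappa|x|^2-d)}$ and $\cE(s)=\avg{(1+u_s)\log(1+u_s)}$. The
Cauchy--Schwarz inequality gives $|v|\le\sqrt d$. As $L^4$ divides $p$, the
explicit terms in \eqref{eq:decomposition} contribute
$O(d\kappa^4)=o(\kappa^3)$.

\textbf{\textit{Change of clock.}}
From $\partial_t=e^{-\kappa s}\partial_s$, induction gives
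$(-\partial_t)^k=e^{-k\kappa s}\prod_{j=0}^{k-1}(-\partial_s+j\kappa)$. At time
zero, $p(-\partial_t)$ thus acts as $p_\kappa(-\partial_s)$, where $p_\kappa$
has degree $m$ and, coefficient by coefficient,
\begin{equation}
 p_\kappa(L)=p(L)+\frac\kappa2Lp''(L)+O(\kappa^2).
 \label{eq:p-kappa}
\end{equation}
Write $(1+u)\log(1+u)=u+u^2/2-u^3/6+\phi(u)$. The linear term has mean zero,
and we treat the other three separately. Mehler's formula bounds the
$s$-derivatives of $u_s$ by polynomials in $x$, so we may differentiate inside
the averages.

\textbf{\textit{Quadratic term.}}
Symmetry of $A$ gives
$p_\kappa(-\partial_s)\avg{u_s^2}\big|_{s=0}
=\alpha^2\kappa^2\avg{U\,p_\kappa(A)U}$.
Expand \eqref{eq:p-kappa} in powers of $L-\lambda$. Since
$p(\lambda)=p'(\lambda)=0$ and $\avg{U(A-\lambda)^kU}=O(\kappa^{k/2})$,
\[
 \avg{U\,p_\kappa(A)U}
 =\frac{p''(\lambda)}2
 \Bigl(\|(A-\lambda)U\|_2^2+\kappa\lambda\avg{U^2}\Bigr)+O(\kappa^{3/2}).
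\]

\textbf{\textit{Cubic term.}}
By \eqref{eq:approximate}, $\|A^jU-\lambda^jU\|_m=O(\sqrt\kappa)$ for $j\le m$.
Leibniz's rule and H\"older's inequality give, for $k\le m$,
\[
 (-\partial_s)^k\avg{u_s^3}\Big|_{s=0}
 =2^{-k}\sum_{i+j+l=k}\frac{k!}{i!\,j!\,l!}\avg{A^iu\,A^ju\,A^lu}
 =\alpha^3\kappa^3
 \Bigl[\Bigl(\frac{3\lambda}2\Bigr)^k\avg{U^3}+O(\sqrt\kappa)\Bigr].
\]

\textbf{\textit{Remainder.}}
For $|u|\le1/2$ we have $|\phi^{(l)}(u)|\le C_l|u|^{\max(4-l,0)}$. By the chain
rule, each $s$-derivative of $\phi(u_s)$ at zero of order at most $m$ is bounded
by a constant times a finite sum of products of between $4$ and $m$ factors
$|A^ju|$, $0\le j\le m$. Each factor has $L^m$ norm $O(\kappa)$, so the average
is $O(\kappa^4)$. Adding the three contributions proves \eqref{eq:one-level}.
\end{proof}

To verify \eqref{eq:approximate}, we use a one-dimensional identity. With
$\epsilon=\sqrt\kappa$ and $y=\epsilon x$, direct differentiation shows that
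\begin{equation}
 (A-1)\bigl(g(y)e^{\ii x}\bigr)
 =\epsilon\bigl[\ii(yg-2g')+\epsilon(yg'-g'')\bigr]e^{\ii x}
 \label{eq:wave}
\end{equation}
for every smooth function $g$.

\begin{lemma}[Moments of the modulation]
\label{lem:moments}
Let $\kappa=d^{-2}$ and $U=W-c_d$, as in \eqref{eq:candidate}. As $d\to\infty$,
\eqref{eq:approximate} holds with $\lambda=2$ and $m=6$, and
\begin{equation}
 \avg{U^2}\to2,\qquad \avg{U^3}\to8,\qquad
 \kappa^{-1}\|(A-2)U\|_2^2\to1.
 \label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{\textit{One coordinate.}}
Here $\epsilon=1/d$. The functions $w_j=(A-1)^jw$ are odd, hence centered. Since
$h$ has compact support, iterating \eqref{eq:wave} gives
$\|w_j\|_\infty=O(\epsilon^j)$. Moreover,
$yh-2h'=-2(2\pi)^{1/4}e^{y^2/4}\psi'$, so that
\[
 w_1(x)=-2\sqrt2\,\epsilon\,(2\pi)^{1/4}e^{y^2/4}\psi'(y)\cos x+O(\epsilon^2).
\]
The variable $y$ is standard normal. The Riemann--Lebesgue lemma therefore gives
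\begin{equation}
 \avg{w^2}\to\int\psi^2=1,\qquad
 \epsilon^{-1}\avg{ww_1}\to0,\qquad
 \epsilon^{-2}\avg{w_1^2}\to4\int(\psi')^2=\frac14.
 \label{eq:one-coordinate}
\end{equation}
In particular, $\avg{(w')^2}=\avg{w\,Aw}\to1$.

\textbf{\textit{The function without cutoffs.}}
Set
\[
 U_0=Z^2-\frac1d\sum_iw(x_i)^2=\frac2d\sum_{i<l}w(x_i)w(x_l),
 \qquad Z_j=\frac1{\sqrt d}\sum_iw_j(x_i).
\]
The operator $A$ is the sum of its one-dimensional copies, so
\[
 (A-2)^kU_0=\sum_{j=0}^k\binom kj
 \Bigl(Z_jZ_{k-j}-\frac1d\sum_iw_j(x_i)w_{k-j}(x_i)\Bigr).
\]
Hoeffding's inequality \cite{Hoeffding} says that a sum of $d$ independent
centered variables bounded by $B$ exceeds $r\sqrt d$ in absolute value with
probability at most $2e^{-r^2/(2B^2)}$. Hence $\|Z_j\|_{12}=O(\epsilon^j)$, and
$U_0$ satisfies \eqref{eq:approximate}.

Terms indexed by distinct pairs $i<l$ are orthogonal, both in $U_0$ and in
$(A-2)U_0$. In $\avg{U_0^3}$, oddness of $w$ removes all ordered triples of
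pairs except the $d(d-1)(d-2)$ that form a triangle. Thus
\begin{gather*}
 \avg{U_0^2}=\frac{2(d-1)}d\avg{w^2}^2,\qquad
 \avg{U_0^3}=\frac{8(d-1)(d-2)}{d^2}\avg{w^2}^3,\\
 \|(A-2)U_0\|_2^2
 =\frac{4(d-1)}d\Bigl(\avg{w_1^2}\avg{w^2}+\avg{ww_1}^2\Bigr).
\end{gather*}
By \eqref{eq:one-coordinate}, $U_0$ satisfies \eqref{eq:moments}.

\textbf{\textit{Effect of the cutoffs.}}
The functions $W$ and $U_0$ agree on the open set
\[
 \Omega=\bigl\{Z^2<d^{1/4},\ |\nabla Z|^2<11/10\bigr\}.
\]
The quantity $|\nabla Z|^2=d^{-1}\sum_iw'(x_i)^2$ is an average of uniformly
bounded independent variables whose mean tends to $1$. Two applications of
Hoeffding's inequality show that $\Omega^c$ has probability
$O(e^{-cd^{1/4}})$. Every partial derivative of $W-U_0$ of order at most $12$
is bounded by a constant times a fixed power of $d$. For $k\le6$, the function
$(A-2)^k(W-U_0)$ therefore vanishes on $\Omega$ and has $L^{12}$ norm
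$O(d^C)$. By H\"older's inequality, its $L^6$ norm decays faster than any power
of $1/d$. The same is true of $c_d=\avg{W-U_0}$. All the estimates for $U_0$
thus pass to $U$.
\end{proof}

\begin{lemma}[Hessian of the modulation]
\label{lem:hessian}
As $d\to\infty$, one has $\|W\|_\infty=O(d^{1/4})$ and
$\nabla^2W\preceq\bigl(\frac{12}5+O(d^{-3/8})\bigr)\Id$ everywhere on $\R^d$.
\end{lemma}

\begin{proof}
Write $W=F(Z)\chi(\Gamma)-Y$, where
\[
 F(z)=\int_0^{z^2}\chi\bigl(d^{-1/4}r\bigr)\dd r,\qquad
 \Gamma=|\nabla Z|^2,\qquad Y=\frac1d\sum_iw(x_i)^2.
\]
Then $F=O(d^{1/4})$ and $F'=O(d^{1/8})$. Also $F''\le2$, because $\chi\le1$ and
$\chi'\le0$. The function $w$ and its first three derivatives are bounded
uniformly in $d$, and the Hessians of $Z$, $\Gamma$, and $Y$ are diagonal. Hence
\[
 Y+|\nabla Z|=O(1),\qquad
 |\nabla\Gamma|+\|\nabla^2Z\|_{\mathrm{op}}=O(d^{-1/2}),\qquad
 \|\nabla^2\Gamma\|_{\mathrm{op}}+\|\nabla^2Y\|_{\mathrm{op}}=O(d^{-1}).
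\]
This proves the bound on $W$. By the chain rule, $\nabla^2W$ differs by
$O(d^{-3/8})$ in operator norm from
\[
 F''(Z)\,\chi(\Gamma)\,\nabla Z\otimes\nabla Z
 \preceq2\,\Gamma\chi(\Gamma)\,\Id\preceq\frac{12}5\,\Id .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\frac25\kappa(W-c_d)$. This function is centered, its derivatives are
bounded, and $\|u\|_\infty=O(d^{-7/4})$. For large $d$, it follows that $f_d$ is
a smooth, positive, Gaussian-decaying probability density.
Lemma~\ref{lem:hessian} gives
\[
 \nabla^2\log f_d\preceq-\kappa\,\Id+\frac{\nabla^2u}{1+u}
 \preceq-\Bigl(\frac1{25}-o(1)\Bigr)\kappa\,\Id,
\]
which proves strict log-concavity.

Since $d\kappa=1/d\to0$, Lemmas~\ref{lem:one-level} and~\ref{lem:moments} apply
with $\lambda=2$, $\alpha=2/5$, and $p(L)=L^4(L-2)^2$. We have $p''(2)=32$ and
$p(3)=81$, so
\[
 d^6\,p(-\partial_t)\cH_{f_d}(0)
 \longrightarrow8\alpha^2(2\cdot2+1)-\frac{81\cdot8}6\,\alpha^3
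 =40\alpha^2-108\alpha^3=-\frac{64}{125}.
\]
This is \eqref{eq:main}. By Lemma~\ref{lem:regularity}, the negative sign
persists on an interval $[0,t_d)$. Finally, $\cH=\cH_{f_d}$ satisfies
$\cH^{(4)}\ge3\mu_4>0$ by \eqref{eq:sk}, which extends to $t=0$ by the same
lemma. The identity
\[
 \cH^{(4)}\cH^{(6)}-\bigl(\cH^{(5)}\bigr)^2
 =\cH^{(4)}\bigl(\cH^{(6)}+4\cH^{(5)}+4\cH^{(4)}\bigr)
 -\bigl(\cH^{(5)}+2\cH^{(4)}\bigr)^2
\]
then gives \eqref{eq:not-log-convex}.
\end{proof}

\section{Counterexamples in Prescribed Dimensions}
\label{sec:low}

In a fixed dimension we obtain log-concave examples by giving the test a
fourfold zero at the principal decay rate. For $d\ge2$ we use the hexagonal
triple of \cite{ZouHexagonal}. On the line we use the two frequencies of
\cite{ZouLogConcave}, with varying amplitudes and a non-Gaussian window.

\begin{theorem}
\label{thm:low}
In each of the following cases there is a smooth, positive, Gaussian-decaying
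probability density $f$ on $\R^d$ for which \eqref{eq:test} fails at all
sufficiently small $t\ge0$.
\begin{enumerate}
\item[(i)] $d\ge2$, $p(L)=L^4(L-1)^4$, and
$(1-\eta)\kappa\,\Id\preceq-\nabla^2\log f\preceq(1+\eta)\kappa\,\Id$ for some
$\kappa>0$, where $\eta\in(0,1)$ may be prescribed.
\item[(ii)] $d=1$, $p(L)=L^5(L-1)^4$, and $f$ is strictly log-concave.
\item[(iii)] $d=1$ and $p(L)=L^2(L-1)^2$, with no log-concavity requirement.
\end{enumerate}
\end{theorem}

Part (iii) says that $-I_f'$ need not be log-convex on the line. Its order is
optimal, since the tests of order at most three follow from $I_f'\le0$ and the
inequality $I_fI_f''\ge(I_f')^2$ of \cite{LNW}. So the four derivatives whose
signs were established in \cite{ChengGeng} already suffice to contradict the
GCMC.

The next lemma applies the formula for $\cH_f$ to a positive function whose
mass need not be one. Normalizing it multiplies all derivatives of $\cH_f$ by
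the same positive constant.

\begin{lemma}[Two frequencies under a slow window]
\label{lem:two-frequency}
Let $G$ be a probability density on $\R$ such that $-(\log G)''$ is smooth,
positive, and constant outside a compact set. Fix a real function
$a\in C_c^\infty(\R)$, a real number $\beta$, and $p(L)=L^j(L-1)^k$ with
$j\ge1$ and $k\ge2$ even. Put $B=aG$ and
\begin{equation}
 f(x)=\epsilon G(y)
 \bigl(1+\delta a(y)\cos x+\beta\delta^2a(y)^2\cos2x\bigr),
 \qquad y=\epsilon x.
 \label{eq:two-frequency}
\end{equation}
Then, as $\epsilon,\delta\downarrow0$,
\begin{equation}
 \begin{aligned}
 p(-\partial_t)\cH_f(0)
 &=\frac{\delta^2\epsilon^k}4\sum_{l=0}^k(-1)^{l+k/2}\binom kl
 \int\frac{B^{(l)}B^{(k-l)}}G\dd y\\
 &\quad+\frac{\delta^4}{32}
 \bigl(8\beta^2p(4)-4\beta p(3)+p(2)\bigr)\int a^4G\dd y
 +O\bigl(\epsilon^{2j}+\delta^2\epsilon^{k+1}+\delta^4\epsilon+\delta^5\bigr).
 \end{aligned}
 \label{eq:two-frequency-expansion}
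\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regularity}, we may compute Taylor coefficients at $t=0$
inside the integral. All identities below are identities of formal power series
in $t$, and all estimates concern the coefficients up to order $j+k$. Define
\[
 G_t=e^{t\epsilon^2\partial_y^2/2}G,\qquad
 a_t=G_t^{-1}e^{t(\ii\epsilon\partial_y+\epsilon^2\partial_y^2/2)}B,\qquad
 b_t=G_t^{-1}e^{t(2\ii\epsilon\partial_y+\epsilon^2\partial_y^2/2)}(\beta a^2G).
\]
Then $P_tf=\epsilon G_t(1+u_t)$, where
\[
 u_t=\operatorname{Re}
 \bigl(\delta e^{-t/2}a_te^{\ii x}+\delta^2e^{-2t}b_te^{2\ii x}\bigr).
\]
The coefficients of $t^l$ in $a_t$ and $b_t$ are supported in the support of
$a$. They are $O(\epsilon^l)$, as are their $y$-derivatives, and
\begin{equation}
 \partial_t^la_t\big|_{t=0}=(\ii\epsilon)^lB^{(l)}/G+O(\epsilon^{l+1}).
 \label{eq:amplitude}
\end{equation}
Expanding the logarithm gives
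\[
 \cH_f(t)=\log\epsilon+\cH_G(\epsilon^2t)
 +\int G_t\Bigl(u_t\log(\epsilon G_t)+u_t+\frac{u_t^2}2-\frac{u_t^3}6
 +\frac{u_t^4}{12}\Bigr)\dd y+O(\delta^5).
\]
The window term $\cH_G(\epsilon^2t)$ contributes $O(\epsilon^{2j})$ to
\eqref{eq:two-frequency-expansion}. A term containing
$e^{\ii nx}=e^{\ii ny/\epsilon}$ with $n\ne0$ has an integral smaller than any
power of $\epsilon$, by repeated integration by parts. The terms of frequency
zero sum to
\[
 \frac{\delta^2}4e^{-t}\Phi(t)
 +\delta^4\Bigl(\frac{\beta^2}4e^{-4t}-\frac\beta8e^{-3t}
 +\frac1{32}e^{-2t}\Bigr)\int a^4G\dd y+O(\delta^4\epsilon+\delta^5),
 \qquad \Phi(t)=\int G_t|a_t|^2\dd y.
\]
Since $\Phi^{(l)}(0)=O(\epsilon^l)$ and $k$ is even,
\[
 p(-\partial_t)\bigl(e^{-t}\Phi\bigr)(0)
 =(1-\partial_t)^j\partial_t^k\Phi(0)=\Phi^{(k)}(0)+O(\epsilon^{k+1}).
\]
Leibniz's rule and \eqref{eq:amplitude} evaluate $\Phi^{(k)}(0)$ and give
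\eqref{eq:two-frequency-expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By continuity, it is enough to obtain a strictly negative value at $t=0$.

(i) Choose unit vectors $\xi_1,\xi_2,\xi_3\in\R^d$ with sum zero, and let
\[
 U(x)=\sum_{i=1}^3\cos(\xi_i\cdot x)-3e^{-1/(2\kappa)},
\]
which is centered under $\gamma_\kappa$. Keep $d$ fixed and let $\kappa\to0$.
Rotation invariance and \eqref{eq:wave}, iterated from $g=1$, give
\eqref{eq:approximate} with $\lambda=1$ and $m=8$. The constant Fourier
coefficient of $(\sum_i\cos(\xi_i\cdot x))^3$ is $3/2$, so $\avg{U^3}\to3/2$. As
$p''(1)=0$ and $p(3/2)=81/256$, Lemma~\ref{lem:one-level} gives
\[
 p(-\partial_t)\cH_f(0)=-\frac{81}{1024}\,\alpha^3\kappa^3+o(\kappa^3),
 \qquad f=\gamma_\kappa(1+\alpha\kappa U).
\]
Also $\|\nabla^2\log f+\kappa\,\Id\|_{\mathrm{op}}\le3\alpha\kappa+O(\kappa^2)$.
Take $\alpha=\eta/4$ and then $\kappa$ small.

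(ii) Let $R>4$. Choose a smooth positive function $\omega$ that equals $7/y^2$
on $[1,R]$ and $1$ outside a compact set. Let $G$ be the probability density
with $(\log G)''=-\omega$ and $(\log G)'(1)=7$. Then $G(y)=G(1)y^7$ on $[1,R]$.
Choose a smooth function $0\le\zeta\le1$ that is supported in $[1,R]$, equals
$1$ on $[2,R/2]$, and satisfies $|\zeta^{(l)}(y)|\le Cy^{-l}$ on $[1,R]$ for
$l\le4$, with $C$ independent of $R$. In \eqref{eq:two-frequency}, take
\[
 a(y)=6y^{-2}\zeta(y),\qquad \beta=\frac3{256},\qquad \delta=\epsilon^2.
\]
Because $0\le a\le\frac67\omega$ and $\inf\omega>0$, we have
$(\log f)''=-\epsilon^2(\omega+a\cos x)+O(\epsilon^3)<0$ for fixed $R$ and
small $\epsilon$.

The values $p(2)=32$, $p(3)=3888$, and $p(4)=82944$ give
$8\beta^2p(4)-4\beta p(3)+p(2)=-473/8$. By Lemma~\ref{lem:two-frequency},
\[
 p(-\partial_t)\cH_f(0)=\frac{\epsilon^8}4\int_1^R
 \Bigl(\frac{2BB''''-8B'B'''+6(B'')^2}G-\frac{473}{64}a^4G\Bigr)\dd y
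 +O(\epsilon^9).
\]
On $[2,R/2]$ we have $B=6G(1)y^5$, and the integrand equals
\[
 36\Bigl(240-\frac{473\cdot36}{64}\Bigr)\frac{G(1)}y
 =-\frac{3753}4\,\frac{G(1)}y .
\]
On $[1,2]\cup[R/2,R]$ it is $O(G(1)/y)$, uniformly in $R$. The integral is
therefore $G(1)\bigl(-\frac{3753}4\log R+O(1)\bigr)$. Fix $R$ so large that this
is negative, take $\epsilon$ small, and normalize $f$.

(iii) Let $G$ be the standard normal density, and take any nonzero real
$a\in C_c^\infty(\R)$, $\beta=1/16$, and $\epsilon=\delta^2$. Now $p(2)=4$,
$p(3)=36$, and $p(4)=144$, so $8\beta^2p(4)-4\beta p(3)+p(2)=-1/2$.
Lemma~\ref{lem:two-frequency} gives
\[
 p(-\partial_t)\cH_f(0)=-\frac{\delta^4}{64}\int a^4G\dd y+O(\delta^5).
\]
This is negative for small $\delta$, and normalizing $f$ preserves the sign.
\end{proof}

\noindent\textbf{Disclosure on the use of generative AI.}
An AI system developed the arguments and wrote this text. No proof relies on a
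numerical certificate, and none has been checked by computer algebra or a proof
assistant.

\begin{thebibliography}{99}

\bibitem{ChengGeng}
F.~Cheng and Y.~Geng, ``Higher order derivatives in Costa's entropy power
inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11,
pp.~5892--5905, 2015.

\bibitem{Widder}
D.~V. Widder, \emph{The Laplace Transform}. Princeton Univ. Press, 1941.

\bibitem{GuSellke}
Y.~Gu and M.~Sellke, ``A counterexample to the Gaussian completely monotone
conjecture,'' arXiv:2605.11656, 2026.

\bibitem{ZouLogConcave}
J.~Zou, L.~Fan, J.~Gao, and J.~Wang, ``An explicit family of log-concave
counterexamples to the Gaussian completely monotone conjecture,''
arXiv:2608.30275, 2026.

\bibitem{ZouHexagonal}
J.~Zou, L.~Fan, J.~Gao, and J.~Wang, ``A hexagonal counterexample to
log-convexity of Fisher information along the heat flow,''
arXiv:2605.18081, 2026.

\bibitem{ZAG}
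X.~Zhang, V.~Anantharam, and Y.~Geng, ``Gaussian optimality for derivatives of
differential entropy using linear matrix inequalities,'' \emph{Entropy},
vol.~20, no.~3, art.~182, 2018.

\bibitem{Wang}
G.~Wang, ``A higher-order Otto calculus approach to the Gaussian completely
monotone conjecture,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~12,
pp.~9135--9162, 2025.

\bibitem{GuoYuanGao}
L.~Guo, C.-M. Yuan, and X.-S. Gao, ``Lower bound on derivatives of Costa's
differential entropy,'' arXiv:2007.10145, 2020.

\bibitem{Toscani}
G.~Toscani, ``A concavity property for the reciprocal of Fisher information and
its consequences on Costa's EPI,'' \emph{Physica A}, vol.~432, pp.~35--42, 2015.

\bibitem{LNW}
M.~Ledoux, C.~Nair, and Y.~N. Wang, ``Log-convexity of Fisher information along
heat flow,'' preprint, 2021.

\bibitem{Prekopa}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,''
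\emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\bibitem{Ledoux}
M.~Ledoux, ``L'alg\`ebre de Lie des gradients it\'er\'es d'un g\'en\'erateur
markovien: d\'eveloppements de moyennes et entropies,''
\emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~28, no.~4, pp.~435--460, 1995.

\bibitem{MPS}
P.~Mansanarez, G.~Poly, and Y.~Swan, ``Derivatives of entropy and the MMSE
conjecture,'' arXiv:2311.04831, 2023.

\bibitem{PolyaSzego}
G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}.
Springer, 1976.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
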